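# A short proof of the finite element error estimate for state-constrained optimal control of the Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the error estimate of de los Reyes, Meyer and Vexler for linear-quadratic optimal control of the 2d and 3d Stokes equations, with box constraints on the control and a convex constraint on the velocity. We assume a Slater condition and bounds on the $L^\infty$- and $L^2$-errors of the discrete state equation. The proof uses no Lagrange multipliers, no regularity of the optimal control and no reference patches. It rests on the fact that averaging a control lowers its cost by enough to pay for the resulting violation of the state constraint. The $L^2$-bound is automatic if the velocity is constrained on the whole domain. For a proper subdomain, the original proof uses it without listing it as a hypothesis, and we show by an example that it cannot be omitted.

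**Keywords:** optimal control, Stokes equations, state constraints, finite elements, quasi-interpolation

## 1. Introduction

The subject of this note is the discretization error for the problem

$$
\text{(P)}\quad
\begin{cases}
\text{minimize} & J(v,u):=\dfrac12\|v-z\|^2_{L^2(\Omega)^d}+\dfrac\alpha2\|u\|^2_{L^2(\Omega)^d}\\[4pt]
\text{subject to} & -\Delta v+\nabla p=u,\quad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega,\\[2pt]
\text{and} & v\in K\subset L^\infty(\Omega')^d,\qquad a\le u\le b\ \text{ a.e. in }\Omega .
\end{cases}
$$

The force $u$ is the control, $v$ and $p$ are the velocity and the pressure, and $z$ is the target. The convex set $K$ constrains the velocity on an open set $\Omega'\subset\Omega\subset\mathbb R^d$, $d=2,3$.

For scalar elliptic equations with discretized controls, Meyer (2008) obtained error estimates by using a Slater point to construct feasible approximations in both directions. Deckelnick and Hinze (2008) treated piecewise constant controls by means of the optimality systems. Rösch and Steinig (2012) improved the order for an elliptic problem in three dimensions. Problem (P) was analyzed by de los Reyes, Meyer and Vexler (2008), cited below as RMV. Their main result, Theorem 5.1, bounds the error between the continuous and discrete solutions by

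$$
\|\bar u-\bar u_h\|_{L^2(\Omega)^d}+\|\bar v-\bar v_h\|_{L^2(\Omega)^d}\le C\sqrt{\max\{\eta(\sigma,h),\delta(h)\}},
\qquad \eta(\sigma,h):=h^{2d(\frac12-\frac1\sigma)+2}. \tag{1}
$$

Here $\delta(h)$ is the $L^\infty(\Omega')$-error of the discrete Stokes solver, and $\sigma<d/(d-1)$ is a regularity exponent of the Stokes system.

All proofs of such estimates known to us pass through a Lagrange multiplier. In RMV, a multiplier in $(L^\infty(\Omega')^d)^*$ and the adjoint state yield $\bar u\in W^{1,\sigma}(\Omega)^d$. Two estimates for the quasi-interpolation error of $\bar u$ are then derived by compactness and transformation to reference patches. Feasible approximations are verified with the support functional of $K$, and everything is inserted into an inequality of the type introduced by Falk (1973).

We show that the regularity of $\bar u$ is not needed. Let $D$ be the local oscillation of $\bar u$. Replacing $\bar u$ by its quasi-interpolant changes the state by at most $c\sqrt\eta\,D$, and lowers the control cost by at least $\frac\alpha2D^2$. Under the Slater condition, a violation of the state constraint can be charged linearly to the objective. The net price is therefore

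$$
c\sqrt\eta\,D-\frac\alpha2D^2\le\frac{c^2}{2\alpha}\,\eta ,
$$

whatever the value of $D$. This reduces the proof of (1) to two elementary lemmas and the sum of three inequalities.

We have not found this absorption argument in the literature, but its ingredients are known. The quasi-interpolant is that of Carstensen (1999). Its stability by Jensen's inequality is standard; compare Casas, Herzog and Wachsmuth (2012), who combine it with a discretized cost functional. The use of local orthogonality in negative norms is taken from RMV. Lemma 5.1 is a form of the classical exact penalty principle, and its convex combination with a Slater point appears in Robinson (1975) and Meyer (2008).

One hypothesis requires comment. RMV assume an error bound for the state equation in $L^\infty(\Omega')^d$, but their estimates (21) and (22) apply it in $L^2(\Omega)^d$. This is justified if $\Omega'=\Omega$. If $\Omega'\ne\Omega$, the $L^2$-bound is a separate condition, and (1) can fail without it. We state it explicitly, in a form slightly weaker than the one they use. All our other hypotheses follow from theirs.

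Sections 2 and 3 describe the continuous and the discrete problem. Section 4 contains the interpolation lemma and Section 5 the proof of (1). Section 6 verifies the $L^2$-bound in the standard settings and gives the counterexample.

## 2. Notation and assumptions

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, also for vector- and matrix-valued functions. Inequalities between vectors are componentwise. The letter $c$ denotes positive constants independent of $h$ and of the functions being estimated. We set

$$
V:=H_0^1(\Omega)^d,\quad L:=\Big\{p\in L^2(\Omega):\int_\Omega p\,dx=0\Big\},\quad V_\infty:=L^\infty(\Omega')^d,\quad W_\sigma:=W^{1,\sigma}(\Omega)^d .
$$

The space $X$ consists of all $v\in L^2(\Omega)^d$ that are essentially bounded on $\Omega'$, with norm

$$
\|v\|_X:=\|v\|+\|v\|_{V_\infty}.
$$

For $v\in X$, the statement $v\in K$ refers to the restriction to $\Omega'$.

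**Assumption 2.1** *The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded, simply connected Lipschitz domain, and $\Omega'\subset\Omega$ is open. The set $K\subset V_\infty$ is closed and convex. Moreover, $\alpha>0$, $z\in L^2(\Omega)^d$, and $a,b\in\mathbb R^d$ satisfy $a\le b$.*

For $u\in L^2(\Omega)^d$, let $Gu=(v,p)\in V\times L$ be the solution of

$$
(\nabla v,\nabla\varphi)-(p,\nabla\cdot\varphi)+(\nabla\cdot v,\psi)=(u,\varphi)\qquad\forall\,(\varphi,\psi)\in V\times L, \tag{2}
$$

and put $Su:=v$. The range of $\sigma$ in (1) is determined by the following regularity theorem, which is also the starting point of RMV. See Brown and Shen (1995, Theorem 2.9) and, including the planar case, Mitrea and Wright (2012).

**Proposition 2.1** *There is $\bar\sigma\in[\frac{2d}{d+2},\frac d{d-1})$ such that, for every $\sigma>1$ in $[\bar\sigma,\frac d{d-1})$ and $\sigma':=\sigma/(\sigma-1)$,*

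$$
\|Su\|_{W^{1,\sigma'}(\Omega)^d}\le c\,\|u\|_{W_\sigma^*}:=c\sup_{\|w\|_{W_\sigma}\le1}(u,w)\qquad\forall\,u\in L^2(\Omega)^d .
$$

We fix any such $\sigma$. Since $\sigma'>d$, the Sobolev embedding gives

$$
\|Su\|_X\le c\,\|u\|_{W_\sigma^*}. \tag{3}
$$

Let $B:=\{u\in L^2(\Omega)^d: a\le u\le b\text{ a.e.}\}$. Problem (P) consists in minimizing $J(Su,u)$ over all $u\in B$ with $Su\in K$.

**Assumption 2.2 (Slater condition)** *There is $\hat u\in B$ with $S\hat u\in\operatorname{int}K$.*

Unlike RMV, we do not require $\hat u\in W_\sigma$. We fix $r>0$ such that $K$ contains the closed ball of radius $2r$ about $S\hat u$ in $V_\infty$.

The feasible set is nonempty, closed, convex and bounded in $L^2(\Omega)^d$, and the objective is continuous and strictly convex. Hence (P) has a unique solution $\bar u$. We write $\bar v:=S\bar u$.

## 3. Discretization

For each mesh size $h$, let $V_h\subset V$ and $L_h\subset L$ be finite dimensional spaces for which the problem

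$$
(\nabla v_h,\nabla\varphi)-(p_h,\nabla\cdot\varphi)+(\nabla\cdot v_h,\psi)=(u,\varphi)\qquad\forall\,(\varphi,\psi)\in V_h\times L_h \tag{4}
$$

has a unique solution $G_hu=(v_h,p_h)\in V_h\times L_h$. Put $S_hu:=v_h$. Testing (2) and (4) with their solutions and using the Poincaré inequality, we obtain

$$
\|Su\|+\|S_hu\|\le c\,\|u\|. \tag{5}
$$

**Assumption 3.1** *There is a positive function $\delta$, with $\delta(h)\to0$ as $h\to0$, such that all $u\in L^\infty(\Omega)^d$ satisfy*

$$
\|(S-S_h)u\|_{V_\infty}\le c\,\delta(h)\,\|u\|_{L^\infty(\Omega)^d}, \tag{6}
$$

$$
\|(S-S_h)u\|\le c\,\beta\,\|u\|_{L^\infty(\Omega)^d},\qquad\text{where }\ \beta:=\max\{\eta(\sigma,h),\delta(h)\}. \tag{7}
$$

**Remark 3.1** Estimate (6) is Assumption 3.2 of RMV, and it implies (7) if $\Omega'=\Omega$. Their proof uses (7) with $\delta(h)$ in place of $\beta$.

**Assumption 3.2** *For each $h$, the control ansatz functions $\phi_1,\dots,\phi_n\in L^\infty(\Omega)$ satisfy*

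$$
\phi_i\ge0,\qquad\int_\Omega\phi_i\,dx>0,\qquad\sum_{i=1}^n\phi_i=1,\qquad\operatorname{diam}(\operatorname{supp}\phi_i)\le2h .
$$

**Remark 3.2** This follows from Assumption 3.3 of RMV, where each support lies in a union of cells of diameter at most $h$ with a common vertex. Piecewise constant, linear, bilinear and trilinear controls are included. Shape regularity and quasi-uniformity of the mesh are not used, although they may be needed to verify Assumption 3.1.

With $B_h:=B\cap\operatorname{span}\{\phi_1,\dots,\phi_n\}^d$, the discrete problem is

$$
(\mathrm P_h)\qquad\text{minimize }J(S_hu,u)\ \text{ over all }u\in B_h\text{ with }S_hu\in K .
$$

If it has a feasible point, then it has a unique solution $\bar u_h$, for the same reasons as (P). We write $\bar v_h:=S_h\bar u_h$.

## 4. Interpolation estimates

For $u\in L^2(\Omega)^d$, define the local means, the quasi-interpolant and the local oscillation $D_h(u)\ge0$ by

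$$
\pi_i(u):=\frac{\int_\Omega\phi_i\,u\,dx}{\int_\Omega\phi_i\,dx},\qquad
\Pi_hu:=\sum_i\pi_i(u)\,\phi_i,\qquad
D_h(u)^2:=\sum_i\int_\Omega\phi_i\,|u-\pi_i(u)|^2\,dx .
$$

Both steps in the construction of $\Pi_hu$ are averages, so $\Pi_h$ maps $B$ into $B_h$.

**Lemma 4.1** *Every $u\in L^2(\Omega)^d$ satisfies*

$$
\|\Pi_hu\|^2\le\|u\|^2-D_h(u)^2, \tag{8}
$$

$$
\|u-\Pi_hu\|_{W_\sigma^*}\le c\,\sqrt{\eta(\sigma,h)}\;D_h(u). \tag{9}
$$

*Proof.* By definition, $\int_\Omega\phi_i\,(u-\pi_i(u))\,dx=0$. Jensen's inequality and this orthogonality give

$$
\|\Pi_hu\|^2\le\sum_i\int_\Omega\phi_i\,|\pi_i(u)|^2\,dx=\sum_i\int_\Omega\phi_i\,\big(|u|^2-|u-\pi_i(u)|^2\big)\,dx,
$$

which is (8).

To prove (9), take $w\in W_\sigma$ and extend it to $\mathbb R^d$ with $\|w\|_{W^{1,\sigma}(\mathbb R^d)^d}\le c\|w\|_{W_\sigma}$ (Stein, 1970, Chapter VI). Consider all closed axis-parallel cubes $Q$ of side $3h$ with vertices in $h\mathbb Z^d$, and let $w_Q$ be the mean of $w$ over $Q$. Almost every point lies in $3^d$ of these cubes. Each $\operatorname{supp}\phi_i$ is contained in at least one of them; choose one and call it $Q_i$. The orthogonality and the Cauchy–Schwarz inequality yield

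$$
(u-\Pi_hu,w)=\sum_i\int_\Omega\phi_i\,(u-\pi_i(u))\cdot(w-w_{Q_i})\,dx
\le D_h(u)\Big(\sum_Q\|w-w_Q\|^2_{L^2(Q)}\Big)^{1/2},
$$

because the $\phi_i$ with $Q_i=Q$ vanish outside $Q$ and have sum at most one.

As $\sigma\ge2d/(d+2)$, the Sobolev–Poincaré inequality on a cube gives

$$
\|w-w_Q\|_{L^2(Q)}\le c\,h^{1+\frac d2-\frac d\sigma}\|\nabla w\|_{L^\sigma(Q)}=c\sqrt{\eta(\sigma,h)}\,\|\nabla w\|_{L^\sigma(Q)} .
$$

Since $\sigma\le2$, we also have

$$
\Big(\sum_Q\|\nabla w\|^2_{L^\sigma(Q)}\Big)^{1/2}\le\Big(\sum_Q\|\nabla w\|^\sigma_{L^\sigma(Q)}\Big)^{1/\sigma}=3^{d/\sigma}\|\nabla w\|_{L^\sigma(\mathbb R^d)}\le c\,\|w\|_{W_\sigma}.
$$

This proves (9). ∎

Write $Su-S_h\Pi_hu=S(u-\Pi_hu)+(S-S_h)\Pi_hu$. Apply (3) and (9) to the first term, and (6) and (7) to the second. Since $\Pi_hu\in B$ for $u\in B$, we obtain

$$
\|Su-S_h\Pi_hu\|_X\le c\,\big(\sqrt\beta\,D_h(u)+\beta\big)\qquad\forall\,u\in B. \tag{10}
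$$

## 5. Convergence analysis

The next lemma applies to (P) and $(\mathrm P_h)$ alike. It compares the optimal pair with any pair that satisfies the constraints but not necessarily the state equation.

**Lemma 5.1** *Let $(T,U)$ be either $(S,B)$ or $(S_h,B_h)$. Suppose that, for some $u^\circ\in U$, the set $K$ contains the closed ball of radius $r$ about $Tu^\circ$ in $V_\infty$. Let $u^*$ solve the corresponding control problem, and set $v^*:=Tu^*$. Then, for all $u\in U$ and all $v\in X$ with $v\in K$,*

$$
J(v^*,u^*)+\frac12\|v-v^*\|^2+\frac\alpha2\|u-u^*\|^2\le J(v,u)+c\,\|v-Tu\|_X, \tag{11}
$$

*where $c$ depends only on $\Omega$, $\alpha$, $a$, $b$, $z$ and $r$.*

*Proof.* Put $\varepsilon:=\|v-Tu\|_X$ and define the affine function

$$
\ell(v,u):=(v^*-z,v-v^*)+\alpha\,(u^*,u-u^*).
$$

Expanding $J$ about $(v^*,u^*)$ shows that (11) is equivalent to $\ell(v,u)\ge-c\,\varepsilon$. By optimality of $u^*$ and convexity of the feasible set, $\ell(T\tilde u,\tilde u)\ge0$ for every feasible $\tilde u$. This settles the case $\varepsilon=0$.

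If $\varepsilon>0$, the control $\tilde u:=(r\,u+\varepsilon\,u^\circ)/(r+\varepsilon)\in U$ is feasible, because

$$
T\tilde u=\frac r{r+\varepsilon}\,v+\frac\varepsilon{r+\varepsilon}\Big(Tu^\circ+\frac r\varepsilon\,(Tu-v)\Big)
$$

is a convex combination of two elements of $K$. Hence $r\,\ell(Tu,u)+\varepsilon\,\ell(Tu^\circ,u^\circ)\ge0$, and therefore

$$
\ell(v,u)=\ell(Tu,u)+(v^*-z,v-Tu)\ge-\varepsilon\Big(\frac1r\,\ell(Tu^\circ,u^\circ)+\|v^*-z\|\Big).
$$

The last bracket is at most $c$, by (5) and the boundedness of $B$. ∎

We can now prove the main result.

**Theorem 5.1** *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and let $\sigma$ be as in Proposition 2.1. There are constants $\beta_0,C>0$, independent of $h$, such that $(\mathrm P_h)$ has a solution if $\beta\le\beta_0$, and*

$$
\|\bar u-\bar u_h\|_{L^2(\Omega)^d}+\|S\bar u-S_h\bar u_h\|_{L^2(\Omega)^d}\le C\sqrt{\max\{\eta(\sigma,h),\delta(h)\}}
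$$

*for every $h$ for which $(\mathrm P_h)$ has a solution.*

*Proof.* By (8), $D_h(\hat u)\le\|\hat u\|$. Hence (10) provides a $\beta_0>0$ such that $\|S\hat u-S_h\Pi_h\hat u\|_{V_\infty}\le r$ whenever $\beta\le\beta_0$. If $\beta>\beta_0$, the estimate holds with a suitable $C$, because its left-hand side is bounded by (5) and the control constraints.

Let $\beta\le\beta_0$. Then $\Pi_h\hat u$ is feasible for $(\mathrm P_h)$. Lemma 5.1 applies to (P) with $u^\circ=\hat u$, and to $(\mathrm P_h)$ with $u^\circ=\Pi_h\hat u$. With $D:=D_h(\bar u)$, we have

$$
\begin{aligned}
J(\bar v,\bar u)+\frac12\|\bar v-\bar v_h\|^2+\frac\alpha2\|\bar u-\bar u_h\|^2&\le J(\bar v_h,\bar u_h)+c\,\beta,\\
J(\bar v_h,\bar u_h)&\le J(\bar v,\Pi_h\bar u)+c\,\big(\sqrt\beta\,D+\beta\big),\\
J(\bar v,\Pi_h\bar u)&\le J(\bar v,\bar u)-\frac\alpha2D^2 .
\end{aligned}
$$

The first line is (11) for (P) at the pair $(\bar v_h,\bar u_h)$, combined with (6) and (7). The second is (11) for $(\mathrm P_h)$ at the pair $(\bar v,\Pi_h\bar u)$, combined with (10). The third is (8).

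When the three lines are added, all values of $J$ cancel. Young's inequality then gives

$$
\frac12\|\bar v-\bar v_h\|^2+\frac\alpha2\|\bar u-\bar u_h\|^2\le2c\,\beta+c\sqrt\beta\,D-\frac\alpha2D^2\le\Big(2c+\frac{c^2}{2\alpha}\Big)\beta .
$$

Taking square roots completes the proof. ∎

**Remark 5.1** The estimate holds whenever $\bar u_h$ exists, so it covers the range of mesh sizes in RMV. The condition $\beta\le\beta_0$ holds for all small $h$, except possibly in the endpoint case $d=3$, $\sigma=6/5$. In that case $\eta\equiv1$, and (1) carries no rate.

**Corollary 5.1** *In the setting of Theorem 5.1, suppose also that $\|(G-G_h)u\|_{V\times L}\le c\,\vartheta(h)\|u\|_{L^\infty(\Omega)^d}$ for all bounded $u$. Then the optimal velocities and pressures satisfy*

$$
\|G\bar u-G_h\bar u_h\|_{V\times L}\le C\max\{\vartheta(h),\sqrt\beta\}.
$$

*Proof.* Write $G\bar u-G_h\bar u_h=G(\bar u-\bar u_h)+(G-G_h)\bar u_h$, and use the continuity of $G:L^2(\Omega)^d\to V\times L$. ∎

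## 6. Concrete numerical settings

### 6.1. Smooth or convex domains

Suppose that $\Omega$ is of class $C^2$, or is a convex polygon or polyhedron, so that the Stokes problem is $H^2\times H^1$-regular. Let $(V_h,L_h)$ be uniformly inf-sup stable and approximate $H^2\times H^1$ to first order in $V\times L$. The standard energy and duality estimates (Girault and Raviart, 1986, Chapter II) give

$$
\|(G-G_h)u\|_{V\times L}\le c\,h\,\|u\|,\qquad\|(S-S_h)u\|\le c\,h^2\,\|u\| .
$$

The exponent of $h$ in $\eta(\sigma,h)$ is less than $4-d\le2$. Thus (7) holds for every $\Omega'$, and in particular in all the settings of Sections 6.1 and 6.2 of RMV.

If, in addition, (6) holds with $\delta(h)=h^{2-\varepsilon}$ for every $\varepsilon>0$, we may take $\sigma$ close to $d/(d-1)$. Corollary 5.1 and Theorem 5.1 then recover their order $h^{2-d/2-\varepsilon}$ for control, velocity and pressure.

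### 6.2. The $L^2$-bound cannot be omitted

The following example is not needed for the proof of Theorem 5.1. It explains why (7) appears among the hypotheses.

**Proposition 6.1** *There are data with $\Omega'\neq\Omega$, and discrete spaces, that satisfy all hypotheses of Theorem 5.1 of RMV with $\delta(h)=h$, but for which $\|\bar v-\bar v_h\|$ does not tend to zero.*

*Proof.* Take $\Omega=(0,1)^2$, $\Omega'=(\frac14,\frac12)^2$, uniform triangulations and piecewise constant controls. Start with the Mini element $(V_h,L_h)$, for which

$$
\|(S-S_h)u\|_{L^\infty(\Omega)^2}\le c\,h\,\|u\|
$$

(see Rösch and Vexler, 2006, Lemma 3.2). Choose a divergence-free field $w\in C_c^\infty(\Omega\setminus\overline{\Omega'})^2$ with $w\ne0$. Put $g:=-\Delta w$ and $w_h:=S_hg$. Then $Sg=w$ and $(g,w_h)\to(g,w)=\|\nabla w\|^2>0$. For small $h$, replace $V_h$ by

$$
\tilde V_h:=\{\varphi\in V_h:(g,\varphi)=0\}.
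$$

Given $u$, let $\lambda:=(u,w_h)/(g,w_h)$. The operator $S_h$ is symmetric, so $S_h(u-\lambda g)\in\tilde V_h$. Therefore $G_h(u-\lambda g)$ solves (4) on $\tilde V_h\times L_h$ with right-hand side $u$. The velocity is unique by the energy identity. The pressure is unique because $V_h=\tilde V_h\oplus\mathbb Rw_h$ and $(\nabla\cdot w_h,\psi)=0$ for all $\psi\in L_h$.

The new solution operator is thus $\tilde S_hu=S_hu-\lambda w_h$. We have $|\lambda|\le c\|u\|$ and $\|w_h\|_{V_\infty}=\|w_h-w\|_{V_\infty}\le c\,h$. Hence $\tilde S_h$ satisfies (6) with $\delta(h)=h$.

Now let $K$ be the closed unit ball of $V_\infty$, choose $a\le g\le b$, and set $z:=w-\alpha\Delta g$. The zero control is a Slater point and is feasible for $(\mathrm P_h)$. The control $g$ is feasible for (P). Since $S(-\Delta g)=g$, the gradient of $u\mapsto J(Su,u)$ at $g$ equals $S(w-z)+\alpha g=0$. Thus $\bar u=g$ and $\bar v=w$. But $\bar v_h\in\tilde V_h$, and so

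$$
\|g\|\,\|\bar v-\bar v_h\|\ge(g,\bar v-\bar v_h)=\|\nabla w\|^2>0
$$

for all small $h$. ∎
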